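# Square-Root Hardness of Maximum Quadratic Assignment under a Hypothesis on Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

The Maximum Quadratic Assignment Problem asks for an alignment of two weighted $n$-vertex graphs with the largest overlap. Nagarajan and Sviridenko approximated it within $\tilde O(\sqrt n)$. We show that the exponent $1/2$ is optimal under an average-case hypothesis about sparse random graphs. We prove that an $n^{1/2-\epsilon}$ approximation algorithm, even for unweighted bipartite graphs, yields a randomized polynomial time algorithm that certifies with high probability that two independent $G(n,d/n)$ graphs cannot be aligned to share $d^{1-\epsilon/52}n$ edges. This holds for every sufficiently large constant $d$. Such an algorithm would contradict the conjectured computational threshold for detecting correlation between sparse random graphs. Thus a constant gap on random graphs of constant average degree can be amplified to the largest possible polynomial gap in the worst case.

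The result extends to the alignment of $r$-uniform hypergraphs. For each fixed $r\ge2$ we give a randomized $\tilde O(n^{(r-1)/2})$ approximation algorithm, and we show that its exponent is optimal under the same hypothesis.

*Key words:* quadratic assignment; hardness of approximation; random graphs; graph alignment

*MSC Subject Classification:* Primary: 68Q17, 68W25, 90C27; Secondary: 05C80

---

## 1. Introduction

An instance of the *Maximum Quadratic Assignment* problem (Max-QAP) gives two non-negative weights $w(e)$ and $w'(e)$ to every pair $e\subseteq[n]$. A solution is a permutation $\pi$ of $[n]$, and its value is
$$\sum_e w(e)\,w'(\pi(e)).$$
Replacing pairs by $r$-element sets gives the *maximum assignment problem of order $r$*, denoted Max-AP$_r$. With 0-1 weights the input is a pair of $r$-uniform hypergraphs $G,H$. The optimal value $\mathsf{Opt}(G,H)$ is then the largest number of edges of $G$ that one permutation can map to edges of $H$. By an *$\alpha$-approximation algorithm* we mean a polynomial time algorithm, possibly randomized, whose expected value is at least $\mathsf{Opt}/\alpha$ on all instances.

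Nagarajan and Sviridenko [14] obtained the ratio $O(\sqrt n\log^2n)$ for Max-QAP. As evidence that the problem is hard, they pointed to its special case *Dense $k$ Subgraph*. That case can now be approximated within $O(n^{1/4+\epsilon})$ [3], so it cannot explain the exponent $1/2$. This paper gives a different explanation, which accounts for the whole exponent.

### 1.1 Our Results

Our starting point is a pair of independent random graphs $G,H\sim G(n,d/n)$, where $d$ may be thought of as a large constant. Each has about $dn/2$ edges, and with high probability $\mathsf{Opt}(G,H)\le3n$ (see Section 4). We consider the task of certifying the much weaker bound $\mathsf{Opt}(G,H)<d^{1-\gamma}n$, for a small $\gamma>0$.

Let $d=d(n)$ be an integer sequence. A *$(d,\gamma)$-refuter* is a randomized polynomial time algorithm that receives $d$ and two graphs on $[n]$, answers "refuted" or "unknown", and has the following properties.

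- **(R1)** On every pair with $\mathsf{Opt}(G,H)\ge d^{1-\gamma}n$, it answers "refuted" with probability $o(1)$.
- **(R2)** On independent $G,H\sim G(n,d/n)$, it answers "refuted" with probability $1-o(1)$.

**HYPOTHESIS 1.1.** *For every $\gamma>0$ and every $d_0$, there is an integer sequence $d$, with $d_0\le d(n)\le n^\gamma$ for large $n$, for which no $(d,\gamma)$-refuter exists.*

It is enough that the task be hard for arbitrarily large constants $d$, in which case only a constant-factor gap is assumed to be hard. The hypothesis follows from the conjectured computational threshold for detecting correlation between sparse random graphs (Section 4).

Our main result is that Hypothesis 1.1 rules out an $n^{1/2-\epsilon}$ approximation algorithm for Max-QAP, for every $\epsilon>0$. Under the hypothesis, the ratio of [14] is therefore optimal up to a factor $n^{o(1)}$, and Max-QAP is polynomially harder to approximate than Dense $k$ Subgraph. The reduction itself is unconditional. For every order $r\ge2$, it turns an $n^{(r-1)/2-\epsilon}$ approximation algorithm for 0-1 Max-AP$_r$ into a $(d,\gamma)$-refuter with $\gamma=\epsilon/(13r^2)$, for all $d$ between a constant and $n^\gamma$. This is Theorem 2.1.

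Here is the idea for $r=2$. We split the edges of $G$ at random into two graphs. In each of them we choose a root and take the roughly $n^{2/3}$ vertices nearest to it as landmarks. Every vertex is then labeled by a nearby landmark. A vertex of $G$ thus receives two labels, which we read as an edge of a bipartite graph $\widehat G$ on the landmarks. This graph has about $N=n^{2/3}$ vertices and about $N^{3/2}$ edges. We construct $\widehat H$ from $H$ in the same way.

If $G$ and $H$ are independent random graphs, the four labelings are independent, and $\mathsf{Opt}(\widehat G,\widehat H)=\tilde O(N)$. If $G$ and $H$ share $d^{1-\gamma}n$ edges, then balls in the common subgraph grow at nearly the same exponential rate as balls in $G$. Once the roots are guessed correctly, $n^{1-O(\gamma)}$ vertices choose corresponding landmarks in both graphs. The optimum is then $N^{3/2-O(\gamma)}$.

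In Section 3 we give an unconditional $O(n^{(r-1)/2}\log^2n)$ approximation algorithm for Max-AP$_r$. Under Hypothesis 1.1, the best possible exponent is therefore exactly $(r-1)/2$ for every $r$.

Our lower bounds are not NP-hardness results, and we do not know how to derive Hypothesis 1.1 from a worst-case assumption.

### 1.2 Related Work

Makarychev, Manokaran and Sviridenko [11] improved the ratio of [14] to $O(\sqrt n)$. They also proved that a ratio of $2^{\log^{1-\epsilon}n}$ is impossible unless NP has randomized quasi-polynomial time algorithms. Through Dense $k$ Subgraph, Max-QAP inherits a lower bound of $n^{1/4-\epsilon}$ under the Dense versus Random conjecture [3, 5], which itself postulates a polynomial gap. For order $r$, Barvinok [2] used moments to estimate the optimum within $O(n^{r/2})$.

Feige [7] introduced the use of refutation hypotheses to prove hardness of approximation, and our hypothesis follows his format. O'Donnell et al. [15] used a hypothesis of this kind on random 3XOR to obtain a constant gap for robust graph isomorphism.

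The alignment of correlated random graphs has a large literature. Mao et al. [12] detect correlation in polynomial time by counting trees, provided that the correlation exceeds $\sqrt{\alpha_0}\approx0.58$, where $\alpha_0$ is Otter's constant. The same constant governs correlation detection in random trees of large degree [9]. It is conjectured to mark the limit of efficient tests in sparse graphs. Lower bounds against low-degree polynomial tests support this conjecture [6, 4].

Several of our ingredients come from earlier work. Growing large neighborhoods around vertices whose partners are known is a technique from seeded graph matching (Mossel and Xu [13]; see also Barak et al. [1] on extending seed sets). Removing high-degree vertices to control the spectrum of a sparse random graph is due to Feige and Ofek [8], and we use it in the form given by Le, Levina and Vershynin [10]. The algorithm of Section 3 follows [14] in balancing a packing solution against a partly random one.

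## 2. Hardness of Maximum Quadratic Assignment

We treat all orders at once; Max-QAP is the case $r=2$. Fix $r\ge2$ and $0<\epsilon<1/2$, and set
$$\gamma=\frac{\epsilon}{13r^2}.$$
Let $\mathcal A$ be an algorithm for 0-1 Max-AP$_r$ with ratio $m^{(r-1)/2-\epsilon}$ on $m$-vertex instances. By repeating $\mathcal A$ polynomially many times, we may assume that it attains half of its guaranteed value with probability $1-o(1)$.

Throughout, $d$ is an integer with $d_0\le d\le n^\gamma$, where $d_0=d_0(r,\epsilon)$ is a sufficiently large constant. We assume that $n$ is sufficiently large. Implicit constants depend only on $r$ and $\epsilon$, and "with high probability" means with probability $1-o(1)$.

### 2.1 Typical Graphs

Property (R1) concerns arbitrary inputs. The refuter will therefore first check that its inputs have two properties of random graphs.

For a graph $G$ on $[n]$, let $G^\circ$ be obtained by deleting all edges at vertices of degree greater than $2d$. Let $A(G^\circ)$ be its adjacency matrix, $J$ the all-ones matrix, and $\|\cdot\|$ the spectral norm.

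We use the following case of [10, Theorem 1.1]. There is an absolute constant $C$ such that, with probability at least $1-1/n$, the adjacency matrix $A$ of $G(n,d/n)$ has this property: if we delete the edges at any set of at most $10n/d$ vertices, and the resulting graph has adjacency matrix $A'$ and maximum degree $d'$, then $\|A'-\mathbb EA\|\le C(\sqrt d+\sqrt{d'})$.

**LEMMA 2.1.** *There is an absolute integer constant $C_0\ge1$ such that, with high probability, $G\sim G(n,d/n)$ satisfies*
$$|E(G)\setminus E(G^\circ)|\le n\qquad\text{and}\qquad\Big\|A(G^\circ)-\frac dnJ\Big\|\le C_0\sqrt d.\tag{1}$$

PROOF. Let $Y$ be the sum of the degrees that exceed $2d$. By the Chernoff bound,
$$\mathbb EY\le nd\cdot\Pr[\mathrm{Bin}(n,d/n)\ge2d]\le nd\,e^{-d/3}\le n/2.$$
Adding or deleting one edge changes $Y$ by at most $4d+2$. The Efron–Stein inequality gives
$$\mathrm{Var}\,Y\le\binom n2\frac dn(4d+2)^2=O(nd^3)=o(n^2).$$
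Hence $Y\le n$ with high probability, which gives the first inequality.

It also shows that at most $n/(2d)$ vertices have degree above $2d$. The second inequality now follows from the quoted theorem, since $d'\le2d$ and $\mathbb EA=\frac dn(J-I)$. □

Call a graph *typical* if it satisfies (1). This can be tested in polynomial time, because the second condition amounts to a rational matrix being positive semidefinite. Define
$$\delta=\frac{d^{1-\gamma}}{8r^3},\qquad c=\frac{\delta}{2d},\qquad g=\frac{\delta^2}{4C_0^2d},\qquad\Delta=2d+1,\qquad D=\lceil\log_gn\rceil.$$
We have $g=\Theta(d^{1-2\gamma})$ and $(1-2\gamma)(1+3\gamma)>1$. So we can choose $d_0$ large enough that
$$\delta\ge4\qquad\text{and}\qquad2\le g\le\Delta\le g^{1+3\gamma}.\tag{2}$$

**LEMMA 2.2.** *Let $G$ be typical, and let $K$ be a subgraph of $G^\circ$ with minimum degree at least $\delta$. Then every ball of radius $D$ in $K$ contains at least $cn$ vertices.*

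PROOF. Let $S\subseteq V(K)$ be non-empty, and let $S'$ be the set of vertices with a $K$-neighbor in $S$. By (1),
$$\delta|S|\le\mathbf 1_S^{T}A(G^\circ)\mathbf 1_{S'}\le\frac dn|S||S'|+C_0\sqrt{d|S||S'|}.$$
One of the two terms on the right is at least $\delta|S|/2$. Therefore $|S'|\ge\min\{cn,\,g|S|\}$. By induction, a ball of radius $j$ has at least $\min\{cn,g^j\}$ vertices. Finally, $g^D\ge n\ge cn$. □

### 2.2 The Reduction

Let $h$ be the largest integer with $\Delta^h\le n^{(r-1)/(r+1)}$. Since $\Delta^D\ge g^D\ge n$, we have $h\le D$. Set
$$b=\Delta^h,\qquad N=\big\lceil9\,n^{2/(r+1)+5\gamma}\big\rceil,\qquad\ell=\lceil\log_2n\rceil,\qquad M=N\ell^2.$$
By (2), $\Delta^D\le\Delta\,n^{1+3\gamma}$. Also $\Delta^{h+1}>n^{(r-1)/(r+1)}$ and $\Delta\le3n^\gamma$. Hence
$$\Delta^{D-h}\le\Delta^2n^{2/(r+1)+3\gamma}\le N\qquad\text{and}\qquad Nb=O(n^{1+5\gamma}).\tag{3}$$

**The labeling procedure.** Given a graph $K$ on $[n]$, we construct a random map $f:[n]\to[N]\cup\{\bot\}$. Distances are measured in $K^\circ$, where a ball of radius $j$ has at most $\Delta^j$ vertices.

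(i) Choose a uniformly random *root* $v\in[n]$. Let $X$ be the ball of radius $D-h$ around $v$. Its elements are the *landmarks*.

(ii) Choose a uniformly random injection $\iota:X\to[N]$. One exists by (3).

(iii) For each $z\in[n]$, let the *list* $\Lambda(z)$ consist of the landmarks within distance $h$ of $z$.

(iv) If $\Lambda(z)$ is empty, set $f(z)=\bot$. Otherwise choose $a\in\Lambda(z)$ uniformly, independently for different $z$, and set $f(z)=\iota(a)$.

A landmark belongs to at most $b$ lists. Consequently,
$$|f^{-1}(t)|\le b\quad\text{for all }t\in[N],\qquad\text{and}\qquad\sum_z|\Lambda(z)|\le Nb.\tag{4}$$

**The hypergraph $\widehat G$.** Define $q$ by $(1-q)^r=1-d/n$. Independently give each edge of $G$ a random set of colors from $[r]$: include each color with probability $q$, and condition on the set being non-empty. (This can be sampled with exponentially small error, which we ignore.) Let $G_i$ be the graph of edges that have color $i$. The coloring has two properties.

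- An edge of $G$ receives color $i$ with probability $q/(d/n)\ge1/r$.
- If $G\sim G(n,d/n)$, then $G_1,\dots,G_r$ are independent copies of $G(n,q)$.

Apply the labeling procedure independently to $G_1,\dots,G_r$, obtaining $f_1,\dots,f_r$. The hypergraph $\widehat G$ has vertex set $[r]\times[N]$. Each $z\in[n]$ with no label equal to $\bot$ *generates* the edge
$$\{(1,f_1(z)),\dots,(r,f_r(z))\}.$$
Repeated edges are kept once. So $\widehat G$ is $r$-partite and has at most $n$ edges.

**The refuter.** A *trial* constructs $\widehat G$ from $G$ and $\widehat H$ from $H$, using independent random choices, and runs $\mathcal A$ on $(\widehat G,\widehat H)$. The trial *passes* if both of the following hold.

- **(a)** Every edge of $\widehat G$ is generated by fewer than $\ell$ vertices.
- **(b)** The solution returned by $\mathcal A$ has value less than $M$.

The refuter performs $n^{2r+1}$ independent trials. It answers "refuted" if $G$ and $H$ are typical and all trials pass. Otherwise it answers "unknown". It runs in polynomial time.

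### 2.3 Independent Random Graphs

We first prove (R2). Write $\mathbf f(z)=(f_1(z),\dots,f_r(z))$.

**LEMMA 2.3.** *Let $f_1,\dots,f_r$ be constructed from $G\sim G(n,d/n)$. For every fixed $U\subseteq[N]^r$ and every $1\le m\le n/2$,*
$$\Pr\big[\mathbf f(z)\in U\text{ for at least }m\text{ vertices }z\big]\le\left(\frac{e\,2^r\,|U|}{m\;n^{(r-1)/(r+1)}}\right)^m.$$

PROOF. The maps $f_1,\dots,f_r$ are independent. Both $G(n,q)$ and the labeling procedure treat all vertices alike. Hence $f_i$ has the same distribution as $f_i\circ\sigma$, where $\sigma$ is an independent uniformly random permutation of $[n]$.

Fix distinct vertices $z_1,\dots,z_m$, and prescribe a label in $[N]$ for each. Condition on $f_i$ and reveal $\sigma(z_1),\dots,\sigma(z_m)$ in order. By (4), each lands in its prescribed fiber with conditional probability at most $b/(n-m)\le2b/n$.

So $\mathbf f$ takes prescribed values on $z_1,\dots,z_m$ with probability at most $(2b/n)^{rm}$. There are at most $(en/m)^m$ choices for the set of vertices and $|U|^m$ choices for the values. The lemma follows because $n(b/n)^r\le n^{-(r-1)/(r+1)}$. □

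**PROPOSITION 2.1.** *On independent $G,H\sim G(n,d/n)$, the refuter answers "refuted" with high probability.*

PROOF. Consider one trial, with probabilities taken over both the graphs and the random choices.

Apply Lemma 2.3 with $m=\ell$ to each singleton $U$. Since $(r-1)/(r+1)\ge1/3$, condition (a) fails with probability at most
$$N^r\big(e2^rn^{-1/3}\big)^\ell=n^{-\omega(1)}.$$

For (b), condition on $\widehat G$ and fix a permutation $\varphi$ of $[r]\times[N]$. The edges of $\varphi(\widehat G)$ that have one vertex in each part form a set $U\subseteq[N]^r$ with $|U|\le n$. If $\varphi$ has value at least $M$, then at least $M$ vertices of $H$ generate edges in $U$. We have $M\le n/2$, so Lemma 2.3 applied to $H$ bounds the probability of this by
$$\left(\frac{e2^r\,n^{2/(r+1)}}{M}\right)^M\le2^{-M}.$$
There are $(rN)!=2^{O(N\ell)}$ permutations, and $M=N\ell^2$. Thus $\mathsf{Opt}(\widehat G,\widehat H)<M$ except with probability $n^{-\omega(1)}$.

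By a union bound, all trials pass with high probability. By Lemma 2.1, both graphs are also typical with high probability. □

### 2.4 Graphs with Many Common Edges

We now prove (R1). The graphs $G$ and $H$ are fixed and satisfy $\mathsf{Opt}(G,H)\ge d^{1-\gamma}n$. We may assume that both are typical, since otherwise the answer is "unknown". Renaming the vertices of $H$ does not change the distribution of $\widehat H$, so we may also assume that the identity permutation is optimal.

Let $F=G^\circ\cap H^\circ$. It has maximum degree at most $2d$, and by (1) and (2),
$$|E(F)|\ge d^{1-\gamma}n-2n\ge\tfrac12d^{1-\gamma}n.\tag{5}$$
In a given trial, let $F_i$ consist of the edges of $F$ that receive color $i$ in both $G$ and $H$. For each $i$, the edges of $F$ belong to $F_i$ independently, each with probability at least $1/r^2$. The endpoints of an edge of $F$ have degree at most $2d$ in both input graphs, and so
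$$F_i\subseteq G_i^\circ\cap H_i^\circ.\tag{6}$$

**LEMMA 2.4.** *With high probability over the colorings, there are vertices $v_1,\dots,v_r$ and a set $Z$ of at least $2n^{1-\gamma}$ vertices such that $\mathrm{dist}_{F_i}(v_i,z)\le D$ for all $z\in Z$ and $i\in[r]$.*

PROOF. Suppose that a set $S\subseteq[n]$ meets more than $2r^2\delta n$ edges of $F$. The expected number of edges of $F_i$ that it meets exceeds $2\delta n$. By the Chernoff bound, this number exceeds $\delta n$ except with probability $e^{-\delta n/4}\le e^{-n}$. With high probability this holds for all such $S$ and all $i$ simultaneously, as there are at most $r2^n$ choices. Assume that it does.

Starting from $F_i$, repeatedly remove a vertex of degree less than $\delta$. Let $S_i$ be the set of removed vertices and $K_i$ the remaining graph. The set $S_i$ meets at most $\delta n$ edges of $F_i$, and therefore at most $2r^2\delta n$ edges of $F$.

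The union of the sets $S_i$ thus meets at most $2r^3\delta n=\frac14d^{1-\gamma}n$ edges of $F$. By (5), its complement $Z_0=\bigcap_iV(K_i)$ spans at least $\frac14d^{1-\gamma}n$ edges. Since $F$ has maximum degree at most $2d$,
$$|Z_0|\ge\tfrac14d^{-\gamma}n\ge cn.$$

Lemma 2.2 applies to each $K_i$. So for every $z\in Z_0$, at least $(cn)^r$ tuples $(v_1,\dots,v_r)\in[n]^r$ satisfy $\mathrm{dist}_{F_i}(v_i,z)\le D$ for all $i$. By averaging, one tuple does so for at least $c^{r+1}n$ vertices $z$. Finally, $c=d^{-\gamma}/(16r^3)=\Omega(n^{-\gamma^2})$ and $(r+1)\gamma<1$, so $c^{r+1}n\ge2n^{1-\gamma}$. □

**LEMMA 2.5.** *Fix colorings for which $v_1,\dots,v_r$ and $Z$ as in Lemma 2.4 exist. Condition on the event that $v_i$ is chosen as the root of both $G_i$ and $H_i$, for all $i$. Then with high probability either condition (a) fails, or*
$$\mathsf{Opt}(\widehat G,\widehat H)=\Omega\big(n^{1-(12r+1)\gamma}/\ell\big).\tag{7}$$

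PROOF. Every vertex has $2r$ lists, one for each of the graphs $G_i$ and $H_i$. Put $T=2rNb/n^{1-\gamma}$, which is $O(n^{6\gamma})$ by (3). By (4), at most $n^{1-\gamma}$ vertices have a list longer than $T$. So there is a set $Z'\subseteq Z$ of at least $n^{1-\gamma}$ vertices all of whose lists have length at most $T$.

For $z\in Z'$ and $i\in[r]$, take a path of length at most $D$ from $v_i$ to $z$ in $F_i$. It contains a vertex $a_i(z)$ that is at most $D-h$ steps from $v_i$ and at most $h$ steps from $z$. By (6), the path lies in both $G_i^\circ$ and $H_i^\circ$. Hence $a_i(z)$ is a landmark in both graphs, and it belongs to both lists of $z$ for color $i$.

Call $z\in Z'$ *aligned* if, for every $i$, step (iv) chooses $a_i(z)$ from both of these lists. These events are independent for different $z$, and each has probability at least $T^{-2r}$. Since $(12r+1)\gamma<1$, the Chernoff bound shows that with high probability the number of aligned vertices is at least
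$$\tfrac12n^{1-\gamma}T^{-2r}=\Omega\big(n^{1-(12r+1)\gamma}\big).$$

Let $\iota_i$ and $\iota_i'$ be the injections chosen for $G_i$ and $H_i$. For each vertex $a$ that is a landmark in both, map $(i,\iota_i(a))$ to $(i,\iota_i'(a))$. This partial map is injective, so it extends to a permutation $\varphi$ of $[r]\times[N]$.

For every aligned $z$, the permutation $\varphi$ sends the edge generated by $z$ in $\widehat G$ to the edge generated by $z$ in $\widehat H$. If (a) holds, each edge is counted fewer than $\ell$ times, which gives (7). □

**PROPOSITION 2.2.** *If $\mathsf{Opt}(G,H)\ge d^{1-\gamma}n$, the refuter answers "refuted" with probability at most $e^{-n/2}$.*

PROOF. We first check that (7) forces $\mathcal A$ to violate (b). The instance $(\widehat G,\widehat H)$ has $rN$ vertices, and
$$2M\,(rN)^{(r-1)/2-\epsilon}=O\big(\ell^2N^{(r+1)/2-\epsilon}\big)=O\Big(\ell^2\,n^{\,1-\frac{2\epsilon}{r+1}+\frac{5(r+1)\gamma}{2}}\Big).$$
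The last exponent is strictly smaller than $1-(12r+1)\gamma$ exactly when $(29r+7)(r+1)\gamma<4\epsilon$. With our choice of $\gamma$ this reads $(29r+7)(r+1)<52r^2$, which holds for all $r\ge2$. So whenever (7) holds, $\mathcal A$ returns a value of at least $M$ with high probability.

In each trial, the conclusion of Lemma 2.4 holds with high probability. The roots are chosen independently of the colorings, so the event in Lemma 2.5 then has probability $n^{-2r}$. Given that event, (a) or (b) fails with high probability.

Each trial therefore fails to pass with probability at least $\frac12n^{-2r}$. All $n^{2r+1}$ trials pass with probability at most $e^{-n/2}$. □

Propositions 2.1 and 2.2 establish (R2) and (R1), and give our main theorem.

**THEOREM 2.1.** *Let $r\ge2$, $0<\epsilon<1/2$ and $\gamma=\epsilon/(13r^2)$. There is a constant $d_0$ with the following property. If 0-1 Max-AP$_r$ has an $n^{(r-1)/2-\epsilon}$ approximation algorithm, even only for $r$-partite inputs, then a $(d,\gamma)$-refuter exists for every integer sequence $d_0\le d(n)\le n^\gamma$.*

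**COROLLARY 2.1.** *Under Hypothesis 1.1, Max-QAP has no $n^{1/2-\epsilon}$ approximation algorithm for any $\epsilon>0$, even when both inputs are unweighted bipartite graphs.*

**Remarks.** The refuter uses only the value returned by $\mathcal A$. Hence the lower bound also applies to estimating the optimum, and in particular to any relaxation that can be solved in polynomial time. The same proof turns a quasi-polynomial time approximation into a quasi-polynomial time refuter.

## 3. An Algorithm for Assignment Problems of Higher Order

We now show that the exponent in Theorem 2.1 cannot be raised, for any $r$. Let $G$ and $H$ be $r$-uniform hypergraphs on $[n]$, each with at least one edge. We compute two solutions and return the better one.

**Algorithm 1 (Disjoint edges).** Find a maximal family of disjoint edges in each hypergraph, and let $k$ be the size of the smaller family. Map $k$ edges of the first family onto $k$ edges of the second, and extend this to a permutation. Its value is at least $k$.

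**Algorithm 2 (Degree matching).** Rename the vertices of each hypergraph in order of non-increasing degree. Put each vertex in a set $S$ independently with probability $1/2$. Output the permutation $\pi$ that fixes $S$ pointwise and is uniformly random on $[n]\setminus S$.

**PROPOSITION 3.1.** *The expected value of Algorithm 2 is at least $\mathsf{Opt}^2/(r\,2^{2r-1}\,k\,n^{r-1})$.*

PROOF. Let $\pi^*$ be optimal. Let $O$ consist of the edges of $G$ that $\pi^*$ maps into $H$, and let $o_u$ be the degree of $u$ in $O$. The vertices of the smaller maximal family meet every edge of its hypergraph. So some set of $rk$ vertices meets every edge of $O$, and the degrees $o_u$ on this set sum to at least $\mathsf{Opt}$. The rearrangement and Cauchy–Schwarz inequalities give
$$\sum_u\deg_G(u)\deg_H(u)\ \ge\ \sum_u\deg_G(u)\deg_H(\pi^*(u))\ \ge\ \sum_uo_u^2\ \ge\ \frac{\mathsf{Opt}^2}{rk}.\tag{8}$$

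The left side counts the triples $(u,e,e')$ with $e\in G$, $e'\in H$ and $u\in e\cap e'$. For such a triple, consider the event that $S\cap(e\cup e')=\{u\}$ and $\pi(e)=e'$. Its probability is at least $2^{-(2r-1)}n^{-(r-1)}$.

For a fixed $e$ these events are disjoint, because $u$ is the only element of $S\cap e$ and $e'=\pi(e)$. Each of them implies that $e$ is mapped into $H$. Summing over all triples and using (8) proves the claim. □

The better of the two solutions has expected value at least the geometric mean of the two bounds, which is $\mathsf{Opt}/\sqrt{r2^{2r-1}n^{r-1}}$.

Weights are handled by the scaling argument of [14, Lemma 2.1]. Normalize both maximum weights to 1, so that $\mathsf{Opt}\ge1$. Discarding weights below $1/(2n^r)$ loses at most $1/2$. The remaining weights of each hypergraph fall into $O(\log n)$ classes, within which they differ by a factor of at most 2. Some pair of classes carries an $\Omega(1/\log^2n)$ fraction of the optimum, and we run the 0-1 algorithm on every pair.

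**THEOREM 3.1.** *For each fixed $r\ge2$, there is a randomized $O(n^{(r-1)/2})$ approximation algorithm for 0-1 Max-AP$_r$, and a randomized $O(n^{(r-1)/2}\log^2n)$ approximation algorithm for Max-AP$_r$.*

**COROLLARY 3.1.** *Assume Hypothesis 1.1 and fix $r\ge2$. The infimum of the exponents $a$ for which Max-AP$_r$ has an $O(n^a)$ approximation algorithm is exactly $(r-1)/2$.*

## 4. Some Remarks on the Hypothesis

**The value being certified.** For independent $G,H\sim G(n,d/n)$ with $d\le n^{1/4}$, a union bound over permutations and over sets of $3n$ pairs gives
$$\Pr[\mathsf{Opt}(G,H)\ge3n]\le n^n\Big(\frac{e\,d^2}{6n}\Big)^{3n}=o(1).$$
So for small $\gamma$ and large $d$, exhaustive search satisfies (R1) and (R2). The hypothesis concerns only the running time.

**Correlated random graphs.** In the *$s$-correlated model*, each pair of vertices independently becomes an edge of both $G$ and $H$ with probability $sd/n$, an edge of $G$ alone with probability $(1-s)d/n$, and an edge of $H$ alone with the same probability. The vertices of $H$ are then permuted uniformly at random. The *detection problem* is to distinguish this distribution from two independent copies of $G(n,d/n)$, with error probability $o(1)$.

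**PROPOSITION 4.1.** *Suppose that there is a constant $s>0$ such that, for arbitrarily large integer constants $d$, the detection problem has no randomized polynomial time algorithm. Then Hypothesis 1.1 holds.*

PROOF. Given $\gamma$ and $d_0$, choose such a $d\ge d_0$ with $3d^{-\gamma}\le s$. In the correlated model, the number of common edges under the hidden permutation is binomial with mean $sd(n-1)/2$. With high probability it is at least $d^{1-\gamma}n$.

A $(d,\gamma)$-refuter would therefore answer "refuted" with probability $o(1)$ on correlated graphs, and with probability $1-o(1)$ on independent graphs. It would solve the detection problem. □

The conjecture discussed in Section 1.2 asserts that detection is hard for every fixed $s<\sqrt{\alpha_0}$. We need it for only one positive $s$. In fact, to violate Hypothesis 1.1, an algorithm would have to detect a correlation that decays as a fixed power of $d$.

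**Sparse versus dense assumptions.** Two independent random graphs of average degree $\sqrt n$ have optimum $O(n\log n)$ with high probability. One could obtain the bound $n^{1/2-\epsilon}$ at once by assuming that such pairs cannot be told apart from pairs with $n^{3/2-\epsilon}$ common edges. That assumption already contains the full polynomial gap. Theorem 2.1 shows that the same conclusion follows from a constant gap at constant average degree.

It remains open whether Hypothesis 1.1 follows from Feige's hypothesis on random 3SAT [7], and whether the exponent $1/2$ can be shown optimal under a worst-case assumption.
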